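# Sharp Bounds on the Depth of Spurious Local Minima in Overparameterized Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how deep a spurious local minimum of nonconvex low-rank matrix recovery can be. Let \(r^*\) be the true rank, \(r\) the search rank, and \(\delta\) the restricted isometry constant. Spurious local minima are known to be possible once \(\delta>1/(1+\sqrt{r^*/r})\). For every \(\delta<1\) and all \(r^*\le r\), we find the exact worst-case factor by which the loss must rise along a continuous path to the ground truth. For \(r=r^*\) and \(\delta\ge1/2\), this factor is \(1/(4\delta(1-\delta))\). In general it is at most \(1+\kappa r^*/r\), where \(\kappa=(1+\delta)/(1-\delta)\). Thus a search rank of \(\kappa r^*/\epsilon\) brings every barrier below a fraction \(\epsilon\) of the current loss, whereas removing the barriers can take rank \((\kappa-1)^2r^*/4\). The same constants are sharp for general convex losses and for rectangular factorizations with weight decay.

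## 1 Introduction

Let \(M^*\succeq0\) be an unknown \(n\times n\) matrix of rank \(r^*\ge1\), observed through linear measurements \(b=\mathcal A(M^*)\). The method of Burer and Monteiro [4] fixes a search rank \(r\) with \(r^*\le r<n\), and applies local optimization to

\[
\min_{X\in\mathbb R^{n\times r}} f(X)\quad\text{where}\quad f(X)=\|\mathcal A(XX^T)-b\|^2. \tag{P}
\]

The usual hypothesis is the restricted isometry property. We say that \(\mathcal A\) satisfies \((\delta,r+r^*)\)-RIP, with \(0<\delta<1\), if

\[
\mu\|E\|_F^2\le\|\mathcal A(E)\|^2\le L\|E\|_F^2\quad\text{whenever }\operatorname{rank}(E)\le r+r^*,
\]

for positive constants with ratio \(\kappa=L/\mu=(1+\delta)/(1-\delta)\). Zhang [20] proved that (P) has no spurious local minima if \(\delta<1/(1+\sqrt{r^*/r})\), that is, if \(r>(\kappa-1)^2r^*/4\). This threshold is now known to be sharp [13, 21].

A threshold of this kind does not distinguish a shallow dent in the landscape from a deep well. It also leaves open whether extra columns achieve anything before their number reaches order \(\kappa^2r^*\). We therefore ask: *when spurious local minima exist, how far must the loss rise to get from them to the ground truth?*

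**Definition 1.1** (Depth). The depth of a point \(X\) is

\[
\operatorname{depth}(X)=\inf_{V(\cdot)}\ \max_{0\le s\le1} f(V(s))-f(X),
\]

where the infimum is over continuous paths from \(X\) to a global minimizer of \(f\).

Depth determines how slowly simulated annealing must be cooled [5, 9]. The relative depth \(\operatorname{depth}(X)/f(X)\) plays a similar role in diffusion models of stochastic gradient descent, whose noise scales with the loss [14]. We compute the worst case of both.

### 1.1 Main Results

The ranks and the dimension enter through a single ratio,

\[
q=\frac{d-r^*}{d-r}\quad\text{where}\quad d=\min\{n,\,r+r^*\}.
\]

We always have \(q\ge r/r^*\), with equality in the usual case \(n\ge r+r^*\). Write \(x_+=\max\{x,0\}\), let \(c(a)=(1+qa^2)/(\kappa-1)\), and define

\[
\rho=\max_{a>0}\frac{(a-c(a))_+^2}{c(a)\,(1+a)^2},\qquad
\hat\rho=\max_{a>0}\frac{(a-c(a))_+^2}{(1+c(a))\,(1+a)^2}. \tag{1.1}
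\]

Both constants vanish if and only if \(\kappa\le\kappa^*=1+2\sqrt q\), or equivalently \(\delta\le\delta^*=1/(1+1/\sqrt q)\).

**Theorem 1.2** (Sharp depth). *Let \(1\le r^*\le r<n\) and \(0<\delta<1\).*

- *If \(\mathcal A\) satisfies \((\delta,r+r^*)\)-RIP, then every \(X\in\mathbb R^{n\times r}\) satisfies*
\[
\operatorname{depth}(X)\le\rho\,f(X)\qquad\text{and}\qquad\operatorname{depth}(X)\le\hat\rho\,L\|M^*\|_F^2 .
\]
- *If \(\delta>\delta^*\), then some instance satisfying \((\delta,r+r^*)\)-RIP has a spurious local minimum that attains the first bound. When \(n\ge r+r^*\), the same is true of the second bound.*

Without knowledge of the true rank, the worst case is \(r^*=r\), and the answer has a closed form.

**Corollary 1.3** (Unknown true rank). *Let \(\operatorname{rank}(M^*)\le r\), and let \(\mathcal A\) satisfy \((\delta,2r)\)-RIP with \(\delta\ge1/2\). Then every \(X\) is joined to a factor of \(M^*\) by a path on which*

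\[
f\le\frac{f(X)}{4\delta(1-\delta)}.
\]

*The factor cannot be reduced when \(r^*=r\).*

For example, a rise of \(12.5\%\) always suffices at \(\delta=2/3\). The next corollary describes the effect of extra columns.

**Corollary 1.4** (Overparameterization). *We have*

\[
\frac{(\kappa-\kappa^*)_+^2}{2(\kappa-1)(1+\sqrt q)^2}\le\rho\le\frac{(\kappa-\kappa^*)_+^2}{(\kappa-1)(1+q^{1/3})^3}\le\frac{\kappa r^*}{r},
\qquad \hat\rho\le\Big(\frac{\kappa r^*}{4r}\Big)^2 .
\]

*Moreover, \(\rho=(1+o(1))\,\kappa/q\) whenever \(q\to\infty\) and \(q/\kappa^2\to0\).*

For large \(\kappa\) and \(n\ge r+r^*\), there are therefore three regimes. When \(r\ll\kappa r^*\), a barrier can be much higher than the loss at its foot. When \(\kappa r^*\ll r\ll\kappa^2r^*\), spurious local minima can exist, but all are shallow. When \(r>(\kappa-1)^2r^*/4\), there are none. The constant \(\kappa\) is measured at rank \(r+r^*\), so it may grow with \(r\). For fixed \(r^*\), the relative depth tends to zero as long as \(\kappa=o(r)\), whereas the guarantee of [20] needs \(\kappa=O(\sqrt r)\).

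When \(\rho>0\), differentiation shows that its maximizer in (1.1) is the unique real root of \(qa\,[(\kappa-1+q)a^2-a+1]=\kappa\). Table 1 lists some values.

| \(\delta\) | \(q=1\) | \(q=4\) | \(q=16\) | \(q=64\) | \(q=1024\) | \(\rho=0\) from |
|---|---|---|---|---|---|---|
| 0.6 | 0.042 | 0 | 0 | 0 | 0 | \(q=2.25\) |
| 0.8 | 0.56 | 0.11 | 0 | 0 | 0 | \(q=16\) |
| 0.9 | 1.8 | 0.62 | 0.12 | 0.0014 | 0 | \(q=81\) |
| 0.99 | 24 | 11 | 4.1 | 1.3 | 0.052 | \(q=9801\) |

*Table 1: The worst-case relative depth \(\rho\).*

The case \(\rho=0\) of Theorem 1.2 implies the guarantee of [20], and gives the sharp threshold in each dimension. The short deduction is in Appendix A.

**Corollary 1.5** (Second-order points). *If \(\mathcal A\) satisfies \((\delta,r+r^*)\)-RIP with \(\delta<\delta^*\), then \(\nabla f(X)=0\) and \(\nabla^2f(X)\succeq0\) imply \(XX^T=M^*\).*

For \(n=r+1\) we have \(q=r-r^*+1\). The counterexample constant \(1/(1+1/\sqrt{r-r^*+1})\) of [20] is therefore the exact threshold in that dimension.

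Finally, the constants are unchanged for nonquadratic losses and rectangular matrices.

**Theorem 1.6** (General losses). *Let \(\phi\) be differentiable, and suppose that*

\[
\mu\|N-M\|_F^2\le\phi(N)-\phi(M)-\langle\nabla\phi(M),N-M\rangle\le L\|N-M\|_F^2 \tag{1.2}
\]

*whenever \(M\), \(N\) and \(N-M\) have rank at most \(r+r^*\). Consider either of the following settings, in which \(M^*\) has rank \(r^*\le r\).*

*(a) \(f(X)=\phi(XX^T)\), and \(M^*\) minimizes \(\phi\) over the \(n\times n\) positive semidefinite matrices.*

*(b) \(f(U,V)=\phi(UV^T)+\eta(\|U\|_F^2+\|V\|_F^2)\) with \(\eta\ge0\), and \(M^*\) minimizes \(\phi+2\eta\|\cdot\|_{\rm nuc}\) over \(\mathbb R^{n_1\times n_2}\). Here \(U,V\) have \(r\) columns, \(n_1,n_2\ge r+r^*\), and \(q=r/r^*\).*

*Then the depth of every point is at most \(\rho\,(f-\min f)\), and at most \(\hat\rho\,L\|M^*\|_F^2\). The constants are sharp in the sense of Theorem 1.2. In (b), they are sharp for every \(\eta\).*

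### 1.2 Related Work

The absence of spurious local minima under RIP was established by Bhojanapalli, Neyshabur, and Srebro [2], and refined by Ge, Jin, and Zheng [7]. Zhang, Sojoudi, and Lavaei [23] found the sharp rank-one threshold. Zhang treated general ranks [20, 21] and convex losses [22], and McRae and Zhang [13] treated weight decay. These results decide whether a spurious point can exist. Our extremal operator is a rank-one perturbation of the identity, a form taken from [21] and [13, Example 2]. Their perturbation corresponds to \(a=1/\sqrt q\) in (1.1), which is optimal at the threshold but generally not above it.

Above the threshold, earlier work excludes spurious points near the ground truth [19, 23] or far from it [12], or constructs escape directions through lifting [16]. To our knowledge, the height of the barriers has not been determined, even for \(r=r^*=1\).

Barriers and the connectivity of sublevel sets have been studied for neural networks by Freeman and Bruna [6], Venturi, Bandeira, and Bruna [18], and Kuditipudi et al. [10]. The idea that width lowers barriers comes from that literature. A different contrast between \(\kappa\) and \(\kappa^2\) appears in the work of Liu and Barber [11], who obtain the smaller rank by changing the thresholding rule of an algorithm. Here the objective is unchanged.

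Our proof uses the link between factorizations and projected gradient steps studied by Ha, Liu, and Barber [8]. Lemma 3.1 is a consequence of the standard two-point inequality for smooth convex functions [15, 17].

## 2 Background: Paths to the Ground Truth

There are two simple ways to construct a path. The first ignores \(\mathcal A\), and moves so that \(\|VV^T-M^*\|_F\) never exceeds its initial value. RIP then gives a relative depth of at most \(\kappa-1\), a bound that does not improve with \(r\).

The second follows the dropout argument of [10]. It shrinks the \(r^*\) weakest columns of \(X\) to zero, and uses the freed columns to interpolate linearly to \(M^*\). This improves with \(r\). However, it pays for all the discarded columns before gaining anything, so it cannot detect the threshold.

The technique of [20, 23] does detect the threshold. It treats \(\mathcal A^T\mathcal A\) as the variable in a semidefinite program, constrained by the gradient and Hessian at \(X\). Depth, however, is a minimax over paths, and is not determined by these derivatives. We need a path that is adapted to \(\mathcal A\) and whose height can still be computed.

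## 3 Ingredients of the Proof

We work in setting (a) of Theorem 1.6, which contains (P). Rescale so that \(L=1\), and shift so that \(\phi(M^*)=0\).

Fix \(X\), and choose a subspace of dimension \(d\) containing the ranges of \(X\) and \(M^*\). Our path will keep its columns in this subspace. We may therefore assume that \(X\in\mathbb R^{d\times r}\), and that (1.2) holds on the whole space \(\mathbb S^d\) of symmetric matrices.

For \(Y\in\mathbb S^d\), write \(Y=Y_+-Y_-\) for the decomposition into positive and negative parts, and order the eigenvalues \(\lambda_i(Y)\) decreasingly. Define

\[
e(Y)=\|Y_-\|_F^2,\qquad \tau(Y)=\Big(\sum_{i>r}\lambda_i(Y)_+^2\Big)^{1/2}.
\]

The function \(e\) is the squared distance to the positive semidefinite cone, so it is convex. The additional cost of the rank constraint is \(\tau^2\) (see Lemma 4.1):

\[
\min_{V\in\mathbb R^{d\times r}}\|VV^T-Y\|_F^2=e(Y)+\tau(Y)^2. \tag{3.1}
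\]

### 3.1 A segment of simple upper-bounds

The first ingredient replaces \(\phi\) by a one-parameter family of ordinary matrix approximation problems. Let \(M_0=M^*\) and \(M_1=XX^T\). Take a gradient step from each, and set

\[
Y_i=M_i-\tfrac12\nabla\phi(M_i),\qquad \psi_i=\phi(M_i)-\|M_i-Y_i\|_F^2\qquad(i=0,1).
\]

Let \(D=Y_1-Y_0\) and \(\gamma=\|D\|_F^2/(\kappa-1)\). For \(0\le t\le1\), define

\[
Y_t=Y_0+tD,\qquad \psi_t=(1-t)\psi_0+t\psi_1-t(1-t)\gamma .
\]

**Lemma 3.1** (Simple upper-bound). *For all \(N\in\mathbb S^d\) and \(t\in[0,1]\), we have \(\phi(N)\le\|N-Y_t\|_F^2+\psi_t\).*

We would like to follow the best rank-\(r\) approximation of \(Y_t\) as \(t\) falls from 1 to 0. That approximation jumps when eigenvalues cross. The next lemma shows that the jumps cost nothing.

**Lemma 3.2** (Path). *Let \(m_t(V)=\|VV^T-Y_t\|_F^2+\psi_t\), where the symmetric matrix \(Y_t\) and the scalar \(\psi_t\) are any polynomials in \(t\). For every \(X\), there is a continuous path of pairs \((t,V)\), with \(t\in[0,1]\), from \((1,X)\) to some \((0,V_0)\) with \(V_0\) minimizing \(m_0\), on which*

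\[
m_t(V)\le\max\Big\{m_1(X),\ \max_{0\le s\le1}\min m_s\Big\}.
\]

### 3.2 Valid inequalities along the segment

The second ingredient controls \(h_t=\tau(Y_t)\). For a barrier to form, \(h_t\) must rise and then fall. The rise is limited by the positive part of \(D\), and the fall by its negative part.

**Lemma 3.3** (Valid inequalities). *If \(Y_0\) has at most \(r^*\) positive eigenvalues, then for \(0\le t\le1\):*

1. \(\sqrt q\,h_t\le t\,\|D_+\|_F\);
2. \(h_t\le h_1+(1-t)\|D_-\|_F\);
3. \(h_t\le t\,h_1+(1-t)\|(Y_0)_+\|_F\).

Since \(\|D_+\|_F^2+\|D_-\|_F^2=(\kappa-1)\gamma\), a steep rise followed by a steep fall forces \(\gamma\) to be large. A large \(\gamma\) in turn lowers \(\psi_t\).

### 3.3 Proof of the Main Results

*Proof of Theorems 1.2 and 1.6(a).* We prove the upper bounds here, and sharpness in Section 7.

By Lemma 3.1, we have \(f\le m_t\) for all \(t\). Also \(m_1(X)=f(X)\). Since \(M^*\) minimizes \(\phi\) over the cone, it is a fixed point of the projected gradient step, so \(M^*=(Y_0)_+\). Hence \(h_0=0\) and

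\[
\min m_0=e(Y_0)+\psi_0=\phi(M^*)=0 .
\]

The path of Lemma 3.2 thus ends at a global minimizer of \(f\). It remains to bound \(\min m_t-f(X)\) for each \(t\).

Let \(\Psi=e(Y_1)+\psi_1\). Applying Lemma 3.1 at \(N=(Y_t)_+\), and then the convexity of \(e\), gives

\[
0\le e(Y_t)+\psi_t\le t\Psi-t(1-t)\gamma. \tag{3.2}
\]

Dividing by \(t\) and letting \(t\to0\) shows that \(\Psi\ge\gamma\). By (3.1),

\[
f(X)\ge\min m_1=h_1^2+\Psi\ge h_1^2+\gamma. \tag{3.3}
\]

Combining (3.1)–(3.3), we obtain

\[
\begin{aligned}
\min m_t-f(X)&\le h_t^2-h_1^2-(1-t)\Psi-t(1-t)\gamma\\
&\le h_t^2-h_1^2-(1-t^2)\gamma .
\end{aligned} \tag{3.4}
\]

This is nonpositive unless \(h_t>h_1\). Assume that \(h_t>h_1\), which forces \(0<t<1\), and set

\[
\beta=\frac{h_t-h_1}{1-t},\qquad a=\frac{h_t}{t\beta},\qquad x=\frac{h_1}{\beta},\qquad c=c(a).
\]

Then \(ta=x+1-t\). Hence \(t=(1+x)/(1+a)\) and \(0\le x<a\). The three inequalities of Lemma 3.3 now read

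\[
\|D_+\|_F\ge\sqrt q\,a\beta,\qquad \|D_-\|_F\ge\beta,\qquad \|M^*\|_F\ge\beta(1+x).
\]

The first two give \(\gamma\ge\beta^2c\). With \(c\) held fixed, define

\[
u(y)=\frac{y^2+c}{(1+y)^2}=\frac{c}{1+c}+\frac{(y-c)^2}{(1+c)(1+y)^2}. \tag{3.5}
\]

Substituting \(\gamma\ge\beta^2c\) into (3.4) and (3.3) yields

\[
\min m_t-f(X)\le\beta^2(1+x)^2\,[u(a)-u(x)],\qquad f(X)\ge\beta^2(1+x)^2\,u(x).
\]

The function \(u\) decreases on \([0,c]\), so the first right-hand side is negative if \(a\le c\). If \(a>c\), we use \(u(x)\ge c/(1+c)\) to conclude that

\[
\frac{\min m_t-f(X)}{f(X)}\le\frac{(a-c)^2}{c(1+a)^2}\le\rho,\qquad
\frac{\min m_t-f(X)}{\|M^*\|_F^2}\le\frac{(a-c)^2}{(1+c)(1+a)^2}\le\hat\rho .\qquad\square
\]

*Proof of Corollaries 1.3 and 1.4.* The quantity maximized in the definition of \(\rho\) equals

\[
\Big(1-\frac{c(a)}a\Big)_+^2\cdot\frac{\kappa-1}{(1+qa^2)(1+1/a)^2}.
\]

We have \(c(a)/a\ge2\sqrt q/(\kappa-1)\), and Hölder's inequality gives \((1+qa^2)(1+1/a)^2\ge(1+q^{1/3})^3\). This proves the upper bound on \(\rho\), which is at most \(\kappa/q\). Taking \(a=1/\sqrt q\) proves the lower bound.

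In the stated limit, taking \(a=T/\sqrt q\) with \(T\) fixed gives \(\liminf\rho q/\kappa\ge T^2/(1+T^2)\). Letting \(T\to\infty\) proves the asymptotic formula. The bound on \(\hat\rho\) follows from \(a-c(a)\le(\kappa-1)/(4q)\).

Finally, \(\rho\) is nonincreasing in \(q\), and its upper and lower bounds coincide at \(q=1\). For \(\kappa\ge3\), they give

\[
1+\rho=1+\frac{(\kappa-3)^2}{8(\kappa-1)}=\frac1{4\delta(1-\delta)}.
\]

The path constructed above satisfies this bound. (If \(M^*=0\), simply shrink \(X\) to zero.) \(\square\)

## 4 Preliminaries

We use the inequalities of Weyl, Hoffman–Wielandt, and Fan–Hoffman, all of which can be found in [1]. We also use the fact that a semialgebraic set has finitely many connected components, each of them path-connected [3, Chapter 2]. The following form of the Eckart–Young theorem is classical.

**Lemma 4.1.** *Let \(Y\in\mathbb S^d\) with \(d>r\). Every local minimizer of \(V\mapsto\|VV^T-Y\|_F^2\) on \(\mathbb R^{d\times r}\) is global, with value \(e(Y)+\tau(Y)^2\). The products \(VV^T\) of the minimizers form a connected set.*

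*Proof.* A local minimizer satisfies \((VV^T-Y)V=0\). Hence \(Y\) preserves the range of \(V\), and agrees with \(VV^T\) there. Let \(\lambda\) be the largest eigenvalue of \(Y\) on the orthogonal complement, with unit eigenvector \(v\). For a unit vector \(z\), replacing \(V\) by \(V+svz^T\) changes the objective by \(2s^2(\|Vz\|^2-\lambda)+s^4\). Thus \(\lambda\le\lambda_{\min}(V^TV)\).

It follows that \(VV^T\) retains the \(r\) largest positive eigenvalues of \(Y\), or all of them if there are fewer. Every such truncation has the stated value. A global minimizer exists by coercivity, so this value is the minimum. The truncations differ only in the choice of a subspace of fixed dimension within one eigenspace of \(Y\). These choices form a Grassmannian, which is connected. \(\square\)

## 5 Derivation of the Upper-Bounds and the Path

### 5.1 Proof of Lemma 3.1

Let \(\chi(N)=\|N\|_F^2-\phi(N)\) and \(Y(N)=\frac12\nabla\chi(N)\), so that \(Y(M_i)=Y_i\). By (1.2), the function \(\chi\) is convex, and it exceeds its linearization at \(M\) by at most \((1-1/\kappa)\|N-M\|_F^2\). By [15, Theorem 2.1.5], such a function satisfies

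\[
\chi(N)-\chi(M_i)-2\langle Y_i,N-M_i\rangle\ge\frac{\kappa}{\kappa-1}\|Y(N)-Y_i\|_F^2 .
\]

The left-hand side equals \(\|N-Y_i\|_F^2+\psi_i-\phi(N)\). Average the inequalities for \(i=0,1\) with weights \(1-t\) and \(t\), and apply the identity

\[
(1-t)\|W-Y_0\|_F^2+t\|W-Y_1\|_F^2=\|W-Y_t\|_F^2+t(1-t)\|D\|_F^2
\]

at \(W=N\) and at \(W=Y(N)\). After discarding the nonnegative term in \(\|Y(N)-Y_t\|_F^2\), we have

\[
\|N-Y_t\|_F^2+(1-t)\psi_0+t\psi_1-\phi(N)\ge\Big(\frac{\kappa}{\kappa-1}-1\Big)t(1-t)\|D\|_F^2=t(1-t)\gamma .\qquad\square
\]

### 5.2 Proof of Lemma 3.2

Let \(\ell\) be the claimed bound, and let

\[
K=\{(t,V):0\le t\le1,\ m_t(V)\le\ell\}.
\]

This set is compact and semialgebraic, and its slice at each \(t\) is nonempty. It is invariant under \(V\mapsto VQ\) for orthogonal \(Q\). Let \(C\) be the component of \((1,X)\), let \(K'\) be the union of the rotations of \(C\), and let \(K''=K\setminus K'\). Each of \(K'\) and \(K''\) is a finite union of components. Both are therefore compact, relatively open in \(K\), and rotation invariant.

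We claim that no slice meets both. Otherwise, minimize \(m_t\) over each of the two pieces of that slice. Each piece is relatively open in a sublevel set of \(m_t\), so this yields a local minimizer of \(m_t\) in each piece. By Lemma 4.1, both are global.

Two matrices have the same product \(VV^T\) exactly when they differ by a rotation. The two pieces therefore have disjoint compact images under \(V\mapsto VV^T\). These images split the connected set of Lemma 4.1 into two nonempty parts, a contradiction.

The projections of \(K'\) and \(K''\) to the \(t\)-axis are thus disjoint compact sets covering \([0,1]\), so \(K''\) is empty. Hence \(C\) contains \((0,V_0)\) for some minimizer \(V_0\) of \(m_0\). Since \(C\) is path-connected, the lemma follows. \(\square\)

## 6 Proof of the Valid Inequalities

*Proof of Lemma 3.3.* Since \(\lambda_{r^*+1}(Y_0)\le0\), Weyl's inequality gives \(\lambda_{r^*+i}(Y_t)\le t\lambda_i(D)\) for \(1\le i\le d-r^*\). Hence

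\[
\sum_{j=r^*+1}^{d}\lambda_j(Y_t)_+^2\le t^2\|D_+\|_F^2 .
\]

This sum has \(d-r^*\) nonincreasing terms, and \(h_t^2\) is the sum of the last \(d-r\). The sum is therefore at least \(q\,h_t^2\), which proves the first inequality.

The function \(\tau\) is positively homogeneous. It is monotone in the semidefinite order by Weyl's inequality, and 1-Lipschitz by the Hoffman–Wielandt inequality. Consequently,

\[
\tau(A+B)\le\tau(A+B_+)\le\tau(A)+\|B_+\|_F .
\]

The second and third inequalities follow by writing \(Y_t=Y_1-(1-t)D\) and \(Y_t=tY_1+(1-t)Y_0\), respectively. \(\square\)

## 7 Proof of Sharpness

**Example 7.1.** Let \(\kappa>\kappa^*\), and choose \(a>0\) with \(a>c=c(a)\). Put \(p=d-r\). Let \(P_1,P_2,P_3\) be the projections onto disjoint sets of coordinates, of sizes \(p\), \(qp=d-r^*\), and \(r^*-p\). Define

\[
M^*=(1+c)P_1+aP_3,\qquad XX^T=a(P_2+P_3),\qquad G=aP_2-P_1,
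\]

\[
\mathcal A(E)=\operatorname{vec}\Big(E-(1-\kappa^{-1/2})\frac{\langle G,E\rangle}{\|G\|_F^2}\,G\Big).
\]

Then \(M^*\) has rank \(r^*\), the matrix \(XX^T\) has rank \(r\), and \(\mathcal A\) satisfies RIP at every rank with \(L=1\) and \(\mu=1/\kappa\).

**Lemma 7.2.** *In Example 7.1, the point \(X\) is a local minimum with*

\[
f(X)=pc(1+c),\qquad\operatorname{depth}(X)\ge\frac{p(1+c)(a-c)^2}{(1+a)^2}.
\]

*Proof.* Let

\[
Y_t=M^*+tG=(1+c-t)P_1+taP_2+aP_3 .
\]

Since \(\|G\|_F^2=(\kappa-1)pc\), minimizing a quadratic in \(t\) shows that every matrix \(N\) satisfies

\[
\|\mathcal A(N-M^*)\|^2=\min_{t\in\mathbb R}\big\{\|N-Y_t\|_F^2+pc\,t^2\big\}. \tag{7.1}
\]

The minimizer is \(t(N)=\langle G,N-M^*\rangle/(\kappa pc)\). It is continuous in \(N\), with \(t(M^*)=0\) and \(t(XX^T)=1\). In particular, \(f(X)=pc^2+pc\).

For \(t\) near 1, the \(p\) smallest nonzero singular values of \(Y_t\) equal \(1+c-t\), because \(c<a\). So every \(N\) of rank at most \(r\) near \(XX^T\) satisfies, with \(t=t(N)\),

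\[
\|\mathcal A(N-M^*)\|^2\ge p(1+c-t)^2+pc\,t^2=f(X)+p(1+c)(t-1)^2 .
\]

Thus \(X\) is a local minimum.

Let \(t_0=(1+c)/(1+a)\), which lies in \((0,1)\). Any continuous path of matrices of rank at most \(r\) from \(XX^T\) to \(M^*\) contains a point \(N\) with \(t(N)=t_0\). Since \(1+c-t_0=t_0a\), the matrix \(Y_{t_0}\) has \(r+p\) singular values that are at least \(t_0a\). By (7.1), the loss at \(N\) is at least

\[
p\,t_0^2(a^2+c)=p(1+c)^2u(a)=f(X)+\frac{p(1+c)(a-c)^2}{(1+a)^2},
\]

where the last step is (3.5). \(\square\)

Choosing \(a\) to attain \(\rho\) in (1.1) gives \(\operatorname{depth}(X)\ge\rho f(X)\). If \(n\ge r+r^*\), then \(P_3=0\) and \(\|M^*\|_F^2=p(1+c)^2\). Choosing \(a\) to attain \(\hat\rho\) then gives \(\operatorname{depth}(X)\ge\hat\rho\|M^*\|_F^2\). This completes the proof of Theorems 1.2 and 1.6(a).

## 8 Concluding Remarks

Our path is built from \(M^*\), so it is not itself an algorithm. Its existence does give a guarantee for one. Fournier and Tardif [5], extending [9], consider a smooth coercive \(f\) with \(\min f=0\) and \(e^{-f}\) integrable, together with the annealing diffusion

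\[
dX_s=dB_s-\frac{\log(2+s)}{2\theta}\nabla f(X_s)\,ds .
\]

Let \(H(X,X')\) be the infimum, over paths joining \(X\) to \(X'\), of the largest value of \(f\) on the path. They prove that \(f(X_s)\to0\) in probability whenever

\[
\theta>\sup_{X,X'}\,[H(X,X')-f(X)-f(X')] .
\]

For (P) with \(r>r^*\), the global minimizers form a connected set, so this supremum is the largest depth of any point. Theorem 1.2 therefore guarantees recovery, for every \(\delta<1\) and every starting point, once \(\theta>\hat\rho L\|M^*\|_F^2\). At fixed \(\kappa\), this temperature scale is \(O(r^{-2})\) by Corollary 1.4.

Two questions remain. The first is the exact depth for noisy data \(b=\mathcal A(M^*)+w\). The triangle inequality shows that the noiseless path satisfies \(\sqrt f\le\sqrt{1+\rho}\,(\sqrt{f(X)}+\|w\|)+\|w\|\), but we do not claim that the noise terms are sharp. The second is the width of the passes. A finite-time guarantee for stochastic methods would need to control this as well as their height.

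## A Proof of Corollary 1.5

Suppose that \(X\) is a second-order point with \(E=XX^T-M^*\ne0\). Let \(S\) be the symmetric part of \(\mathcal A^T\mathcal A(E)\). Then \(SX=0\), and

\[
-\langle S,M^*\rangle=\langle S,E\rangle=f(X)>0 .
\]

If \(Xz=0\) for some \(z\ne0\), then the second-order condition in the directions \(vz^T\) gives \(S\succeq0\), a contradiction. So \(X\) has full column rank. Moreover, \(E\) is not of the form \(XV^T+VX^T\), because \(S\) is orthogonal to all such matrices.

Append measurements to obtain an operator with

\[
\|\mathcal A'(N)\|^2=\|\mathcal A(N)\|^2+\epsilon\operatorname{dist}(N,\mathbb RE)^2 .
\]

The point \(X\) remains critical, and its Hessian gains the term \(2\epsilon\operatorname{dist}(XV^T+VX^T,\mathbb RE)^2\). This term vanishes only if \(XV^T+VX^T=0\), that is, only if \(V\) is tangent to the orbit \(\{XQ:Q^TQ=I\}\). This compact orbit is therefore a strict local minimum of the new loss, and so has positive depth. For small \(\epsilon>0\), however, we have \((L+\epsilon)/\mu\le\kappa^*\), and Theorem 1.2 gives depth zero. \(\square\)

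## B Proof of Theorem 1.6(b)

Normalize so that \(L=1\) and \(\min f=\phi(M^*)+2\eta\|M^*\|_{\rm nuc}=0\).

**Balancing.** Consider the pairs that have the same product as the starting pair, and no larger value of \(\|U\|_F^2+\|V\|_F^2\). They form a compact semialgebraic set, on which \(f\) is at most its starting value. Minimize \(\|U\|_F^2+\|V\|_F^2\) over the component of the starting pair. At the minimizer, let \(\Delta=U^TU-V^TV\). The curve \((U\exp(-s\Delta),V\exp(s\Delta))\) preserves the product, and changes the squared norm at initial rate \(-2\|\Delta\|_F^2\). Hence \(\Delta=0\). We may thus assume that the starting pair satisfies \(U^TU=V^TV\).

**Upper-bounds.** Restrict to column and row spaces of dimension \(d=r+r^*\) that accommodate the starting pair and \(M^*\). The proof of Lemma 3.1 applies unchanged on \(\mathbb R^{d\times d}\), with \(M_1\) the starting product. So \(f\le m_t\), where

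\[
m_t(U,V)=\|UV^T-Y_t\|_F^2+\eta(\|U\|_F^2+\|V\|_F^2)+\tfrac14\|U^TU-V^TV\|_F^2+\psi_t .
\]

Equality holds at the starting pair when \(t=1\). Expanding the squares gives

\[
m_t=\|WW^T-B_t\|_F^2-\|B_t\|_F^2+\|Y_t\|_F^2+\psi_t,
\]

where

\[
W=\frac1{\sqrt2}\begin{bmatrix}U\\V\end{bmatrix},\qquad
B_t=\begin{bmatrix}-\eta I&Y_t\\Y_t^T&-\eta I\end{bmatrix}.
\]

Thus Lemma 3.2 applies. The eigenvalues of \(B_t\) are \(\pm\sigma_i(Y_t)-\eta\), so Lemma 4.1 gives \(\min m_t=e(Y_t)+h_t^2+\psi_t\), where now

\[
e(Y)=\min_N\big\{\|N-Y\|_F^2+2\eta\|N\|_{\rm nuc}\big\},\qquad h_t^2=\sum_{i>r}(\sigma_i(Y_t)-\eta)_+^2 .
\]

The function \(e\) is convex, and its minimizing \(N\) is obtained by soft-thresholding the singular values at \(\eta\). By optimality, soft-thresholding \(Y_0\) gives \(M^*\). Therefore (3.2)–(3.4) hold as before, with soft-thresholding in place of the positive part.

**Valid inequalities.** Fix \(t\), and choose orthonormal bases on the left and right in which \(Y_t\) is diagonal and nonnegative. Put \(\bar Y_s=\frac12(Y_s+Y_s^T)-\eta I\). The Fan–Hoffman inequality states that \(\lambda_i(\bar Y_s)\le\sigma_i(Y_s)-\eta\), and equality holds at \(s=t\). Hence \(\bar Y_0\) has at most \(r^*\) positive eigenvalues, and

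\[
\|(\bar Y_0)_+\|_F\le\|M^*\|_F,\qquad\tau(\bar Y_1)\le h_1,\qquad\tau(\bar Y_t)=h_t,\qquad\|\bar Y_1-\bar Y_0\|_F\le\|D\|_F .
\]

Lemma 3.3, applied to \(\bar Y_s\), again gives \(\gamma\ge\beta^2c\) and \(\|M^*\|_F\ge\beta(1+x)\). The rest of the proof in Section 3.3 is unchanged.

**Sharpness.** Take Example 7.1 with \(n=r+r^*\). Pad \(M^*\) and \(G\) with zeros to size \(n_1\times n_2\), and define \(\mathcal A\) by the same formula. Let

\[
\phi(N)=\|\mathcal A(N-M^*)\|^2-2\eta\sum_iN_{ii}.
\]

Since \(\sum_iN_{ii}\le\|N\|_{\rm nuc}\), the matrix \(M^*\) minimizes \(\phi+2\eta\|\cdot\|_{\rm nuc}\), with value zero. Also \(f(U,V)\ge\|\mathcal A(UV^T-M^*)\|^2\), with equality when \(U\) and \(V\) are both padded copies of \(X\). The proof of Lemma 7.2 covers arbitrary matrices of rank at most \(r\). This pair is therefore a local minimum, with the same loss and the same lower bound on its depth. \(\square\)
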